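\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{^{\top}}
\newcommand{\ip}[1]{\left\langle #1 \right\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\Ltest}{L^{\mathrm{test}}_B}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Low-rank bias, depth collapse, and why model merging\\ can beat joint training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merging separately trained networks is usually regarded as a cheap substitute for training one network on all the data. We prove that under weight decay it can be far better, even when the tasks have orthogonal inputs and the width is unlimited. The cause is a side effect of low-rank bias that we call \emph{depth collapse}. Suppose that a ReLU network of any depth memorizes the labels of $N$ orthonormal inputs. Then, on any orthogonal task with far fewer than $\sqrt N$ well-separated examples, every minimizer of the regularized loss behaves as a two-layer network of small norm.

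As a consequence, we determine the cost of joint training for an explicit task in dimension $d$. Merging learns it from $\mathrm{poly}(d)$ examples, while joint training needs $\sqrt N$ examples, up to $\mathrm{poly}(d)$ factors in both directions. Two added examples of small norm make the gap exponential in $d$. Finally, we show that gradient flow on the joint loss, started next to a merged network that generalizes, keeps the training loss small and raises the test loss to that of the zero predictor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Weight decay pushes deep networks toward weight matrices of low rank. Small-norm deep linear classifiers have rank-one layers \citep{ji2019}, and minimum-norm ReLU networks have small stable rank once they are deep enough \citep{timor2023,jacot2023}. Norm regularization also preserves the benefit of depth. Some functions are learned from polynomially many examples at depth three and need exponentially many at depth two, at any width \citep{parkinson2024}.

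\citet{kuzborskij2025} linked low-rank bias to \emph{model merging}. They trained networks with weight decay on tasks with orthogonal inputs and observed that the sum of the weights solves both tasks. They proposed this as a route to multitask learning. Their guarantees compare the merged network with its two components. To judge merging as a multitask method, one must also compare it with \emph{joint training} on the union of the datasets.

Joint training is normally the target that merging tries to reach \citep{ilharco2023,zhou2024}, and orthogonal tasks look like its best case. The labels cannot conflict, and a wide network can give each task its own neurons. We show that in this very setting joint training can fail where merging succeeds, and that low-rank bias is the reason.

\subsection{Our contributions}

We consider a ReLU network of depth $K\ge3$ and two tasks on orthogonal subspaces. Task $A$ asks the network to memorize the labels of $N$ orthonormal inputs, which we call \emph{facts}. Task $B$ is arbitrary and has $n$ examples in $\R^d$.

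\paragraph{Depth collapse through weight decay.}
At every minimizer of the joint objective that fits the facts, the matrices $W_2,\dots,W_{K-1}$ are nearly of rank two and nearly \emph{entrywise nonnegative}. A ReLU that follows such a matrix does nothing. Hence, uniformly over unit inputs of task $B$,
\[
 |f_\theta(x)-\text{(two-layer network of norm $\sqrt n$)}(x)|\ \lesssim\ n/\sqrt N ,
\]
up to logarithms and factors that depend on $d$ and on the separation of the inputs (Theorem~\ref{thm:collapse}). The bound does not improve with width. It covers every weight decay parameter and every weighting of the tasks.

The mechanism is as follows. The facts force the network to build a rank-two pathway with very large gain. Task $B$ can feed this pathway at no charge, and the earlier it enters, the more gain it receives. Memorizing $B$ in the first layer then becomes cheaper than computing even a small deep function.

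\paragraph{Merging can beat joint training.}
Let $B$ be the inner product modulo two. For $\mathrm{poly}(d)\le N\le 2^{d/2}$, the number of examples of $B$ needed for small test loss is
\[
 \text{merging: } d^{O(1)},\qquad\qquad \text{joint training: } \sqrt N\cdot d^{\pm O(1)}
\]
(Theorem~\ref{thm:separation}). Tuning the weight decay and the task weights over an exponential range does not remove the lower bound. Two facts of norm $\ve$ have the same effect as $2/\ve^2$ facts of norm one, so two added examples can make the sample complexity exponential. To our knowledge this is the first separation in sample complexity between merging and joint training.

\paragraph{Joint training undoes merging.}
The collapse also occurs along the training dynamics. We start gradient flow on the joint objective at a slightly perturbed merged network. Weight decay erases the part that generalizes on $B$, and a two-layer memorizer takes its place (Theorem~\ref{thm:flow}).

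\medskip
The main tool is a sharp inequality between the norm of a deep ReLU network and its positive and negative gains, together with its stability version (Lemma~\ref{lem:rigidity}). Appendix~\ref{sec:related} discusses further related work and the ideas that we borrow.

\section{Definitions and preliminaries}
\label{sec:def}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The maps $\sigma(z)=\max(z,0)$ and $z_-=\sigma(-z)$ act entrywise. The logistic loss $\ell(z)=\ln(1+e^{-z})$ is convex, decreasing and $1$-Lipschitz. It satisfies $|\ell'(z)|\le\ell(z)\le e^{-z}$ and $\ell(z-1)\le e\,\ell(z)$, and $\ell(z)\ge e^{-z}/2$ for $z\ge0$. The depth $K\ge3$ is fixed. The constants $C,c>0$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $K$.

\paragraph{Neural networks.}
A network with parameters $\theta=(W_1,\dots,W_K)$ and hidden width $m$ computes
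\[
 f_\theta(x)=W_K\,\sigma\big(W_{K-1}\cdots\sigma(W_1x)\big),\qquad W_K\in\R^{1\times m}.
\]
Its \emph{norm product} is $\prod_k\|W_k\|$. Rescaling the layers makes their norms equal without changing the function or the norm product.

\paragraph{Tasks.}
The input space is $\R^N\oplus\R^d$ with $N$ even. Task $A$ has inputs $\ve e_1,\dots,\ve e_N\in\R^N$, where $0<\ve\le1$. Half of them are labeled $+1$ and half $-1$. Its \emph{hardness} is
\[
 H=\sqrt{N/2}\,/\,\ve\ \ge 1 .
\]
Task $B$ has unit inputs $x_1,\dots,x_n\in\R^d$ and labels $y_i\in\{\pm1\}$. We write $U$ for the block of $W_1$ that acts on $\R^d$. Let $L_A$ and $L_B$ be the averages of $\ell(yf_\theta(x))$ over the two training sets. Joint training minimizes
\[
 J(\theta)=L_A(\theta)+\omega L_B(\theta)+\tfrac\lambda2\|\theta\|^2\qquad(\lambda,\omega>0).
\]
We use the scales
\begin{equation}\label{eq:scales}
 \mu=\lambda H^{2/K},\qquad q=\max\{1,\ln(1/\mu)\},\qquad \rho=(qH)^{1/K},\qquad \Lambda=1+\ln(1+\omega H^2).
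\end{equation}
It will turn out that $q$ is the order of the margins on $A$ and that $\rho$ is the order of the layer norms. Note that $\lambda\rho^2=\mu q^{2/K}\ge\mu\ge e^{-q}$.

The \emph{memorization cost} of $B$ is any number $M$ for which some $\varphi:\R^d\to\R$ satisfies
\begin{equation}\label{eq:M}
 y_i\,\E\big[\varphi(g)\,\sigma(\ip{g,x_i})\big]\ge1\quad(i\le n),\qquad
 \E\big[\varphi(g)^2\|g\|^2\big]\le M^2,\qquad g\sim\mathcal N(0,I_d).
\end{equation}
Necessarily $M\ge1$. Lemma~\ref{lem:memorize} shows that $M$ is roughly $\sqrt n$ for any labels.

\paragraph{Differentiation.}
Gradient flow (GF) is any absolutely continuous curve with $\dot\theta\in-\partial J(\theta)$ almost everywhere, where $\partial$ is the Clarke subdifferential. Our functions are locally Lipschitz and definable in an o-minimal structure. For such a function $F$ and an absolutely continuous curve, at almost every time $\frac{d}{dt}F(\theta)=\langle\xi,\dot\theta\rangle$ for all $\xi\in\partial F(\theta)$ \citep[Theorem~5.8]{davis2020}. In particular, $\frac{d}{dt}J=-\|\dot\theta\|^2$ along GF.

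\section{Minimizers and depth collapse}
\label{sec:collapse}

The proofs for this section are in Appendix~\ref{proof:collapse}. We begin with the networks that store the facts most cheaply. In each hidden layer choose nonnegative unit vectors $u_k,v_k$ with disjoint supports. The \emph{highway} with gains $r_+,r_-\ge0$ is the network with $U=0$ and
\begin{gather*}
 W_1e_i=\sqrt{2/N}\cdot\begin{cases}r_+u_1&\text{if fact $i$ is positive,}\\ r_-v_1&\text{if fact $i$ is negative,}\end{cases}\\
 W_k=r_+u_ku_{k-1}\tp+r_-v_kv_{k-1}\tp\quad(1<k<K),\qquad W_K=r_+u_{K-1}\tp-r_-v_{K-1}\tp .
\end{gather*}
It has margins $r_\pm^K/H$ on the two classes and squared norm $K(r_+^2+r_-^2)$.

We now attach two gains to an arbitrary network. Let $\Psi(h)$ be its output when the first hidden layer has activations $h$. Let $S_\pm^2$ be the sum of $\|W_1e_i\|^2$ over the facts labeled $\pm1$. Define
\[
 \gamma_\pm=\max_{h\ge0,\ \|h\|\le1}\pm\Psi(h),\qquad
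 \rho_\pm=(\gamma_\pm S_\pm)^{1/K},\qquad
 \Delta(\theta)=\|\theta\|^2-K(\rho_+^2+\rho_-^2).
\]

\begin{lemma}[Rigidity of highways]\label{lem:rigidity}
Let $\theta$ be a network of any width.
\begin{enumerate}
\item[(i)] We have $L_A(\theta)\ge\frac12\ell(\rho_+^K/H)+\frac12\ell(\rho_-^K/H)$ and $\Delta(\theta)\ge\|U\|^2$.
\item[(ii)] Suppose that $\rho_\pm\asymp\rho$ and $\Delta(\theta)\le\eta\rho^2$ with $\eta\lesssim1$. Then each of $W_2,\dots,W_{K-1}$ is within $C\sqrt\eta\,\rho$ of an entrywise nonnegative matrix of rank at most two.
\end{enumerate}
\end{lemma}

By part (i), a highway with $r_+=r_-=r$ minimizes $L_A+\frac\lambda2\|\theta\|^2$ whenever $r$ minimizes
\begin{equation}\label{eq:scalar}
 \ell(r^K/H)+\lambda Kr^2 .
\end{equation}
The next lemma bounds how far task $B$ can move the network away from a highway.

\begin{lemma}[Price of a second task]\label{lem:price}
Suppose that some network of depth $s\in\{2,\dots,K\}$, width at most $m-2$ and norm product at most $P$ has margin at least $1$ on every example of $B$. Let
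\[
 (\Lambda P/H)^{2/(s-1)}\le\eta\le1 .
\]
Then $\min J\lesssim\lambda\rho^2$. Moreover, every $\theta$ with $L_A(\theta)\le1/4$ and $J(\theta)\le\min J+\eta\lambda\rho^2$ satisfies
\[
 \|\theta\|\lesssim\rho,\qquad \rho_\pm\asymp\rho,\qquad \Delta(\theta)\lesssim\eta\rho^2,\qquad \omega L_B(\theta)\lesssim\eta\lambda\rho^2 .
\]
\end{lemma}

The exponent $2/(s-1)$ drives everything that follows. A two-layer memorizer has relative price about $M^2/H^2$, while a three-layer solution has relative price about $P/H$. The memorizer is cheaper when $H\gg M^2$, however small $P$ is.

\begin{lemma}[Memorization]\label{lem:memorize}
If $|\ip{x_i,x_j}|\le1-\zeta$ for all $i\ne j$, where $0<\zeta\le1$, then for any labels \eqref{eq:M} holds with $M^2\lesssim nd\,(\ln(2n)/\zeta)^{5/2}$.
\end{lemma}

\begin{theorem}[Depth collapse]\label{thm:collapse}
Let $m\ge n+3$, let $\lambda,\omega>0$, and let $\Lambda M\le\Gamma\le H$. Suppose that
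\[
 L_A(\theta)\le1/4\qquad\text{and}\qquad J(\theta)\le\min J+\lambda\rho^2\,\Gamma^2/H^2 .
\]
Then $\omega L_B(\theta)\lesssim\lambda\rho^2\Gamma^2/H^2$, and there is $w\in\R^m$ such that
\[
 \|w\|\,\|U\|\lesssim q\,\Gamma\qquad\text{and}\qquad
 \sup_{x\in\R^d,\ \|x\|\le1}\big|f_\theta(x)-\ip{w,\sigma(Ux)}\big|\lesssim q\,\frac{\Gamma^2}{H}.
\]
\end{theorem}

For a global minimizer we may take $\Gamma=\Lambda M$. The two-layer network has the same first layer as $\theta$, so on task $B$ all later layers together act as a linear functional. The weight $\omega$ enters only through a logarithm. The collapse is therefore not a matter of $B$ having a small share of the loss.

\begin{remark}
The slack in Theorem~\ref{thm:collapse} allows nearly orthogonal facts. Suppose that the facts are $\ve Xe_i$, where $X\tp X$ is within $c\,\Gamma^2/H^2$ of the identity in spectral norm. Absorbing $X$ into $W_1$ changes the penalty by a factor $1+O(c\,\Gamma^2/H^2)$. Since $\min J\lesssim\lambda\rho^2$, for small $c$ the minimizers of the new problem satisfy the condition on $J(\theta)$.
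\end{remark}

\section{Merging versus joint training}
\label{sec:merging}

The proofs for this section are in Appendix~\ref{proof:merging}. From now on the examples of $B$ are i.i.d., and $\Ltest(\theta)=\E\,\ell(yf_\theta(x))$ is the loss on a fresh example.

\paragraph{The merged network.}
Let $\theta_A$ minimize $L_A+\frac\lambda2\|\theta\|^2$ and let $\theta_B$ minimize $L_B+\frac\lambda2\|\theta\|^2$, both at width $m/2$. Pad them with zeros so that they occupy complementary halves of each hidden layer. The merged network is $\theta_A+\theta_B$. It has the same architecture and uses the same data as the jointly trained network. Because the neurons are disjoint, $f_{\theta_A+\theta_B}=f_{\theta_A}+f_{\theta_B}$. Weight decay sets each first layer to zero on the subspace of the other task, so merging loses nothing.

\paragraph{The inner product task.}
Let $d=2p+1$ and let $b,b'$ be independent and uniform on $\{0,1\}^p$. Set
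\[
 x=\big(1,\ (-1)^{b_1},\dots,(-1)^{b_p},\ (-1)^{b'_1},\dots,(-1)^{b'_p}\big)/\sqrt d,\qquad y=(-1)^{\ip{b,b'}} .
\]

\begin{theorem}[Sample complexity]\label{thm:separation}
Let $B$ be the inner product task with $d$ large enough. Let $d^{22}\le H\le2^{d/4}$ and let $m\ge2(n+d+3)$ be even.
\begin{enumerate}
\item[(i)] \emph{(Merging succeeds.)} Let $\lambda=1/H$ and $n\ge d^{11}$. With probability at least $1-e^{-d}$,
\[
 L_A(\theta_A+\theta_B)+\Ltest(\theta_A+\theta_B)\lesssim1/d .
\]
\item[(ii)] \emph{(Joint training fails.)} Let $n\le H/d^{11}$. For every sample, every $\lambda\ge e^{-d}$ and every $0<\omega\le e^d$, each minimizer $\theta$ of $J$ satisfies
\[
 L_A(\theta)>1/4\qquad\text{or}\qquad \Ltest(\theta)\ge\ln2-C/d .
\]
\item[(iii)] \emph{(The threshold is tight.)} Let $\lambda=1/H$, $\omega=1$ and $n\ge d^{11}H$. With probability at least $1-e^{-d}$, each minimizer $\theta$ of $J$ satisfies $L_A(\theta)+\Ltest(\theta)\lesssim1/d$.
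\end{enumerate}
\end{theorem}

Here $\ln2$ is the loss of the zero predictor. For facts of norm one we have $H=\sqrt{N/2}$, which gives the $\sqrt N$ law of the introduction. For $N=2$ and $\ve=2^{-d/4}$, the whole training set of the merged network has polynomial size, while joint training needs $2^{d/4}/d^{11}$ examples.

\begin{remark}
The harm is confined to tasks that need depth. If a depth-$s$ network with norm product $P$ has margin $1$ on the whole distribution of $B$, the proof of (iii) bounds the generalization gap of joint training by $P^{1/(s-1)}H^{(s-2)/(s-1)}/\sqrt n$, up to logarithms. For $s=2$ the power of $H$ vanishes.
\end{remark}

\begin{remark}
A separate output vector $w_B$ for task $B$, also subject to weight decay, does not prevent the collapse. In that case $\Delta(\theta)\ge\|U\|^2+\|w_B\|^2$. The construction behind Lemma~\ref{lem:price} gains one block, $w_B\propto u_{K-1}-v_{K-1}$, so the exponent $2/(s-1)$ becomes $2/s$. The same proofs then give the error $q(\Lambda M)^{3/2}/\sqrt H$ for minimizers in Theorem~\ref{thm:collapse}, and the threshold $H^{2/3}d^{\pm O(1)}$ in Theorem~\ref{thm:separation}.
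\end{remark}

\section{Training the merged network}
\label{sec:flow}

It is natural to fine-tune a merged network on all the data. We show that doing so produces the collapse. The proofs are in Appendix~\ref{proof:flow}.

Let $\lambda=1/H$ and $\omega=1$. Let $\theta_A$ be a highway whose gains minimize \eqref{eq:scalar}, with $u_1$ and $v_1$ each uniform on $m_0$ neurons. Let $\theta'$ be any network on other neurons whose first layer vanishes on $\R^N$. Let $Z$ be the perturbation of $U$ that has independent rows $\tau g_j/\sqrt{m_0}$, with $g_j\sim\mathcal N(0,I_d)$, on the $2m_0$ highway neurons and is zero elsewhere. Such a term arises when $\theta_A$ is trained for a finite time from a Gaussian initialization, because these weights receive no gradient from $A$ and only decay. We run GF on $J$, in all layers, from
\[
 \theta(0)=\theta_A+\theta'+Z .
\]

\begin{theorem}[Collapse along gradient flow]\label{thm:flow}
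Let $0<\tau\le1$ and $H\ge3$. Suppose that $L_B(\theta')+\frac\lambda2\|\theta'\|^2\le\lambda R^2$ with $R^2\ge d$, and that
\[
 \Gamma:=M^4R^3\tau^{-2}\ln H\ \le\ c\,H^{1/(2K)} .
\]
With probability tending to one as $m_0\to\infty$, the following holds for every GF trajectory and all $t\in[H\ln H,\ H^{1+1/K}]$. The training losses satisfy $L_A+L_B\lesssim H^{-1/3}\ln H$, and there is $w$ with
\[
 \|w\|\,\|U(t)\|\lesssim\Gamma\qquad\text{and}\qquad
 \sup_{x\in\R^d,\ \|x\|\le1}\big|f_{\theta(t)}(x)-\ip{w,\sigma(U(t)x)}\big|\lesssim\Gamma H^{-1/(2K)} .
\]
\end{theorem}

In units of the decay time $1/\lambda$, the collapse is complete after time $\ln H$ and lasts at least until time $H^{1/K}$.

\begin{corollary}\label{cor:flow}
Let $B$ be the inner product task with $d$ large enough. Take $n=d^{11}$, $\tau=1/d$, $H=d^{84K}$ and $\theta'=\theta_B$. If $m_0$ is large enough, then with probability at least $1-2e^{-d}$,
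\[
 \Ltest(\theta(0))\lesssim1/d,\qquad\text{whereas}\qquad \Ltest(\theta(t))\ge\ln2-C/d\quad\text{for all } t\in[H\ln H,\ H^{1+1/K}].
\]
Both training losses are $O(1/d)$ at all times.
\end{corollary}

\section{Conclusions}

Under weight decay, tasks with orthogonal inputs interact even when the width is unlimited. A task that needs a large norm fixes the hidden layers, and the other tasks are learned through the low-rank pathway that it builds. For memorization this pathway is linear, so the rest of the network is effectively shallow. Merging avoids the effect because each task is regularized separately.

Our results have three limits. The lower bounds concern the logistic test loss and not the classification error. The dynamics start near a highway and are followed for a long but finite time, so training from a random initialization remains open. Finally, we have not optimized the powers of $d$ or the exponents in Section~\ref{sec:flow}.

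\newpage
\appendix

\section{Additional related work}
\label{sec:related}

\paragraph{Interference between tasks.}
In the models of \citet{wu2020} and \citet{huang2026}, tasks compete for a limited number of neurons, and the interference disappears at large width. Ours does not. The closest result without a width constraint is due to \citet{nakhleh2024}. They show that a two-layer network with many outputs on common inputs approximately solves a kernel problem for each output. There too, the other tasks change the effective regularizer of a given task. Their work does not concern depth, orthogonal inputs or merging.

\paragraph{Low-rank structure.}
Spreading a large gain over extra low-rank layers is the comparison used by \citet{timor2023} and \citet{jacot2023}. Orthogonal inputs make the first-layer features free variables. The optimality of highways for task $A$ alone is therefore a scalar-output, logistic-loss analogue of the two-class neural collapse theorem of \citet{sukenik2023}. We need in addition the width-independent stability estimate of Lemma~\ref{lem:rigidity}(ii), which controls the network away from the training data of $A$.

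\paragraph{Depth separation and memorization.}
The inner product function is a classical hard function for depth two \citep{hajnal1993,martens2013}. The step from a cheap two-layer interpolant to a sample complexity lower bound is taken from \citet{parkinson2024}. They compare two architectures, whereas we keep the deep architecture and change only unrelated training data. Memorization with norm about $\sqrt n$ appears in \citet{bubeck2020}. The Hadamard power argument in Lemma~\ref{lem:memorize} is standard \citep[see][]{nguyen2021}.

\paragraph{Dynamics.}
\citet{varma2023} explain grokking, and its reversal when the dataset shrinks, by the relative norm cost of memorizing and generalizing circuits. In Theorem~\ref{thm:flow} the reversal is caused by \emph{adding} data. Steps 2 and 3 of its proof adapt the perceptron-type argument of \citet{ji2020}.

\section{Proofs from Section~\ref{sec:collapse}}
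\label{proof:collapse}

\begin{proof}[Proof of Lemma~\ref{lem:rigidity}]
(i) A fact labeled $\pm1$ has margin at most $\ve\gamma_\pm\|W_1e_i\|$. By Cauchy--Schwarz, the mean margin of its class is at most $\gamma_\pm S_\pm/H=\rho_\pm^K/H$. Jensen's inequality gives the bound on $L_A$.

If $\gamma_-=0$, then $\Delta\ge\|U\|^2$ follows from $\rho_+^K\le S_+\prod_{k\ge2}\|W_k\|$ and the AM--GM inequality. The case $\gamma_+=0$ is the same. Otherwise, take nonnegative unit vectors $h_1,h_1'$ with $\Psi(h_1)=\gamma_+$ and $\Psi(h_1')=-\gamma_-$. Let $h_k,h_k'$ be the resulting activations in layer $k$, with $h_K=\gamma_+$ and $h_K'=-\gamma_-$. We track the distance from $h_k'$ to the \emph{ray} through $h_k$:
\[
 p_k=h_k/\|h_k\|,\qquad \delta_k=\dist(h_k',\ \R_{\ge0}\,h_k).
\]
Then $\delta_1\le1$ and $\delta_K=\gamma_-$. Every $\delta_k$ is positive, since otherwise $h_K'\ge0$ by homogeneity. For $k<K$ both activations are nonnegative, so
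\[
 h_k'=\delta_k(s_kp_k+o_k)\qquad\text{with } s_k\ge0,\quad \|o_k\|=1,\quad o_k\perp p_k .
\]
Put $a_1=S_+$ and $b_1=S_-$. For $k\ge2$ put
\[
 a_k=\|W_kp_{k-1}\|,\qquad b_k=\|W_ko_{k-1}\|,\qquad E_k=W_k\big(I-p_{k-1}p_{k-1}\tp-o_{k-1}o_{k-1}\tp\big).
\]
The vector $\sigma(\delta_{k-1}s_{k-1}W_kp_{k-1})$ lies on the ray through $h_k$, and $\sigma$ is $1$-Lipschitz. The same holds without $\sigma$ for $k=K$. Therefore
\begin{equation}\label{eq:chain}
 \|h_k\|\le a_k\|h_{k-1}\|,\qquad \delta_k\le b_k\delta_{k-1}\qquad(2\le k\le K).
\end{equation}
It follows that $\rho_+^K\le\prod_ka_k$ and $\rho_-^K\le\prod_kb_k$. Since $\|W_k\|^2=a_k^2+b_k^2+\|E_k\|^2$ for $k\ge2$,
\begin{equation}\label{eq:defect}
 \Delta(\theta)=\|U\|^2+\sum_{k\ge2}\|E_k\|^2+\Big(\sum_ka_k^2-K\rho_+^2\Big)+\Big(\sum_kb_k^2-K\rho_-^2\Big).
\end{equation}
Both brackets are nonnegative by AM--GM, which proves (i).

(ii) We have $\|\theta\|\lesssim\rho$. We may assume $\eta\le c$, since otherwise the zero matrix will do. Because $a_k,b_k\lesssim\rho$ and their products are $\gtrsim\rho^K$, we have $a_k\asymp b_k\asymp\rho$. By \eqref{eq:defect} and AM--GM,
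\[
 \|E_k\|\le\sqrt\eta\,\rho,\qquad \prod_ka_k\le(1+C\eta)\rho_+^K,\qquad \prod_kb_k\le(1+C\eta)\rho_-^K .
\]
Hence each inequality in \eqref{eq:chain}, and also $\delta_1\le1$, is tight up to a factor $1-C\eta$. As $\delta_1^2(1+s_1^2)=1$, this gives $s_1\lesssim\sqrt\eta$.

We show by induction that $s_k\lesssim\sqrt\eta$ for all $k<K$. Fix $2\le k<K$ and define
\[
 \alpha=W_kp_{k-1}/a_k,\qquad \beta=W_ko_{k-1}/b_k,\qquad s=s_{k-1}a_k/b_k\lesssim\sqrt\eta,\qquad z=s\alpha+\beta .
\]
Then $\alpha,\beta$ are unit vectors, $h_k=a_k\|h_{k-1}\|\sigma(\alpha)$ and $h_k'=b_k\delta_{k-1}\sigma(z)$. Tightness of \eqref{eq:chain} says that
\begin{equation}\label{eq:tight}
 \|\sigma(\alpha)\|\ge1-C\eta,\qquad \|\sigma(z)-\sigma(t\alpha)\|\ge1-C\eta\quad\text{for all }t\ge0 .
\end{equation}
The first bound gives $\|\alpha_-\|\lesssim\sqrt\eta$, so $\alpha=p_k+O(\sqrt\eta)$.

Next use the second bound with $t=s$, together with the inequality
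\[
 \|\sigma(z)-\sigma(z')\|^2+\|z_--z'_-\|^2\le\|z-z'\|^2 ,
\]
which holds in each coordinate. Since $\|z-s\alpha\|=1$, we get $\|z_--s\alpha_-\|\lesssim\sqrt\eta$. Thus $\|z_-\|\lesssim\sqrt\eta$ and $\beta=\sigma(z)+O(\sqrt\eta)$.

If $\ip{\alpha,\beta}>0$, then \eqref{eq:tight} with $t=s+\ip{\alpha,\beta}$ gives $1-\ip{\alpha,\beta}^2\ge(1-C\eta)^2$. So $\ip{\alpha,\beta}\le C\sqrt\eta$ in all cases, and
\[
 s_k=\frac{\ip{\sigma(z),p_k}}{\dist(\sigma(z),\R_{\ge0}\,p_k)}\le\frac{\ip{\alpha,\beta}+C\sqrt\eta}{1-C\eta}\lesssim\sqrt\eta .
\]
This completes the induction. Finally, $o_{k-1}=h_{k-1}'/\delta_{k-1}+O(\sqrt\eta)$, so
\[
 W_k=a_k\alpha p_{k-1}\tp+b_k\beta o_{k-1}\tp+E_k
 =a_k\,p_kp_{k-1}\tp+\frac{b_k}{\delta_{k-1}}\,\sigma(z)(h_{k-1}')\tp+O(\sqrt\eta\,\rho).
\]
The two rank-one terms on the right are entrywise nonnegative.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
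\emph{A competitor.} Let the given depth-$s$ network have matrices $T_1,\dots,T_{s-1}$ and output vector $a$. Fix $r_\pm\asymp\rho$ and put $Q=q\Lambda$. Place the neurons of this network in hidden layers $1,\dots,s-1$, which leaves two spare neurons in each layer.

Build a highway with gains $r_\pm$. In layer $s-1$ take $u_{s-1}\propto\sigma(a)$ and $v_{s-1}\propto a_-$, using a spare neuron if one of these vanishes. In every other layer use the two spare neurons. Now add the blocks $T_1,\dots,T_{s-1}$, with row $j$ of $T_{s-1}$ multiplied by
\[
 Q\|\sigma(a)\|/r_+^{K-s+1}\ \text{ if }a_j>0,\qquad Q\|a_-\|/r_-^{K-s+1}\ \text{ if }a_j<0,\qquad 0\ \text{ if }a_j=0 .
\]
These blocks occupy entries that the highway does not use. Below layer $s-1$ the two tasks activate disjoint neurons. So the facts keep their margins $r_\pm^K/H$, and on $\R^d$ the output is $Q$ times that of the given network.

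The product of the norms of the $s-1$ added blocks is $O(QP/\rho^{K-s+1})$. After rescaling them to equal norms, their total squared norm is
\[
 O\big(\rho^2(QP/\rho^K)^{2/(s-1)}\big)=O\big(\rho^2(\Lambda P/H)^{2/(s-1)}\big)=O(\eta\rho^2).
\]
Since $P\ge1$, we have $\eta\ge H^{-2}$. Since $Q\ge q+\Lambda-1$, we have $\omega\ell(Q)\le e^{-q}/H^2\le\eta\lambda\rho^2$. Write
\[
 F(r_+,r_-)=\tfrac12\sum_\pm\big(\ell(r_\pm^K/H)+\lambda Kr_\pm^2\big).
\]
The competitor and Lemma~\ref{lem:rigidity}(i) give, respectively,
\begin{align}
 \min J&\le F(r_+,r_-)+C\eta\lambda\rho^2\qquad\text{for all }r_\pm\asymp\rho,\label{eq:upper}\\
 J(\theta)&\ge F(\rho_+,\rho_-)+\omega L_B(\theta)+\tfrac\lambda2\Delta(\theta).\label{eq:lower}
\end{align}

\emph{The gains of $\theta$.} Take $r_\pm=\rho$ in \eqref{eq:upper}. As $\ell(q)\le\lambda\rho^2$, we get $\min J\lesssim\lambda\rho^2$. Hence $J(\theta)\lesssim\lambda\rho^2$, so $\|\theta\|\lesssim\rho$ and $\rho_\pm\lesssim\rho$. Moreover,
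\[
 \ell(\rho_\pm^K/H)\le2L_A(\theta)\le\min\{1/2,\ C\mu q\}.
\]
The first bound gives $\rho_\pm^K/H\ge0.4$. If $q>1$, then $\mu=e^{-q}$, and the second gives $\rho_\pm^K/H\ge q-\ln(Cq)$. Together they yield $\rho_\pm^K\gtrsim qH=\rho^K$.

We may therefore take $r_\pm=\rho_\pm$ in \eqref{eq:upper}. Comparing with \eqref{eq:lower} gives $\omega L_B(\theta)+\frac\lambda2\Delta(\theta)\lesssim\eta\lambda\rho^2$, and both terms on the left are nonnegative.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:memorize}]
Let $\Sigma_{ij}=\E\,\sigma(\ip{g,x_i})\sigma(\ip{g,x_j})$. By \citet{cho2009}, $\Sigma_{ij}=\psi(\ip{x_i,x_j})$, where
\[
 2\pi\psi(t)=\sqrt{1-t^2}+t(\pi-\arccos t),\qquad 2\pi\psi''(t)=(1-t^2)^{-1/2}.
\]
The Taylor coefficients of $\psi$ are thus nonnegative, and that of $t^k$ is $\gtrsim k^{-5/2}$ for even $k\ge2$. Let $k$ be the least even integer above $\ln(2n)/\zeta$. The $k$-th Hadamard power of the Gram matrix has unit diagonal and off-diagonal entries at most $1/(2n)$, so it is $\succeq I/2$. All other Hadamard powers are positive semidefinite. Hence $\Sigma\succeq ck^{-5/2}I$.

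Put $\varphi(g)=\sum_i(\Sigma^{-1}y)_i\,\sigma(\ip{g,x_i})$. The first condition in \eqref{eq:M} holds with equality, and $\E\varphi^2=y\tp\Sigma^{-1}y\lesssim nk^{5/2}$. Since $\varphi$ is positively homogeneous of degree one, $\E[\varphi^2\|g\|^2]=(d+2)\E\varphi^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
We have $\E[|\varphi(g)|\,\|g\|]\le M$. So the vector $\big(\E[\varphi(g)\sigma(\ip{g,x_i})]\big)_{i\le n}$ lies in the convex hull of the compact set $\{\pm M(\sigma(\ip{u,x_i}))_{i\le n}:\|u\|\le1\}$. By Carath\'eodory's theorem it is a convex combination of $n+1$ points of this set. Balancing the input and output weight of each neuron gives a two-layer network of width $n+1$, norm product at most $M$ and margin at least $1$.

Apply Lemma~\ref{lem:price} with $s=2$, $P=M$ and $\eta=\Gamma^2/H^2$. This gives the bound on $L_B$. By Lemma~\ref{lem:rigidity}, $\|U\|\lesssim\sqrt\eta\,\rho$, and there are nonnegative matrices $\widetilde W_k$ with $\|W_k-\widetilde W_k\|\lesssim\sqrt\eta\,\rho$ for $1<k<K$.

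Replace $W_k$ by $\widetilde W_k$ one layer at a time. All matrices have norm $O(\rho)$. So the output at $x\in\R^d$ with $\|x\|\le1$ changes by
\[
 O\big(\sqrt\eta\,\rho^{K-1}\|U\|\big)=O(\eta\rho^K)=O(q\Gamma^2/H).
\]
In the new network all hidden preactivations after the first layer are nonnegative. It therefore computes $\ip{w,\sigma(Ux)}$ with $w\tp=W_K\widetilde W_{K-1}\cdots\widetilde W_2$, and $\|w\|\,\|U\|\lesssim\sqrt\eta\,\rho^K=q\Gamma$.
\end{proof}

\section{Proofs from Section~\ref{sec:merging}}
\label{proof:merging}

By \citet[Theorem~1]{golowich2018}, depth-$K$ ReLU networks with norm product at most $P$ have Rademacher complexity $O(P/\sqrt n)$ on unit inputs, at any width. Their outputs are bounded by $P$, and $\ell$ is $1$-Lipschitz. Contraction and McDiarmid's inequality show that, with probability at least $1-e^{-d}$, all these networks satisfy
\begin{equation}\label{eq:rademacher}
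 \Ltest\le L_B+CP\sqrt{d/n}.
\end{equation}

\begin{lemma}\label{lem:ip}
The inner product task has the following properties.
\begin{enumerate}
\item[(a)] A network of depth three, width $p+1$ and norm product $O(d^3)$ computes $y$ exactly.
\item[(b)] For all $w$ and $U$, $|\E\,y\ip{w,\sigma(Ux)}|\le2\cdot2^{-d/4}\|w\|\,\|U\|$.
\item[(c)] Every sample of size $n$ satisfies \eqref{eq:M} with $M^2\lesssim nd^6$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Index the coordinates of $x$ from $0$. The first layer computes $1=\sigma(\sqrt d\,x_0)$ and $b_jb_j'=\sigma(-\sqrt d\,(x_j+x_{p+j})/2)$. With $z=\sum_jb_jb_j'$, the next two layers compute
\[
 (-1)^z=\sigma(1)-2\sigma(z)+4\sum_{k=1}^{p-1}(-1)^{k+1}\sigma(z-k).
\]
The three squared norms are $O(d^2)$, $O(d^3)$ and $O(d)$.

(b) The matrix $\big((-1)^{\ip{b,b'}}\big)_{b,b'}$ has spectral norm $2^{p/2}$. So $|\E\,yF(b)F'(b')|\le2^{-p/2}$ for complex functions $F,F'$ bounded by $1$. For a unit vector $u$, the value $t=\ip{u,x}\in[-1,1]$ is a function of $b$ plus a function of $b'$, each bounded by $1$. Hence $|\E\,yt|\le2\cdot2^{-p/2}$, and $|\E\,ye^{i\pi kt}|\le2^{-p/2}$ for every $k$. On $[-1,1]$,
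\[
 |t|=\frac12-\frac4{\pi^2}\sum_{k\ge1\text{ odd}}\frac{\cos(\pi kt)}{k^2},
\]
and the absolute values of the coefficients sum to $1$. As $\sigma(t)=(t+|t|)/2$, we get $|\E\,y\sigma(t)|\le\frac32\,2^{-p/2}\le2\cdot2^{-d/4}$. Sum over the neurons and apply Cauchy--Schwarz.

(c) After removing duplicates, at most $\min(n,2^d)$ inputs remain, and they satisfy $|\ip{x_i,x_j}|\le1-2/d$. Apply Lemma~\ref{lem:memorize}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
In all three parts, $q\le d$ and $\Lambda\lesssim d$. When $\lambda=1/H$, we also have $\lambda\rho^2\le qH^{-1/3}\le1/d$.

(i) Taking $r=\rho$ in \eqref{eq:scalar} gives $L_A(\theta_A)\lesssim\lambda\rho^2\le1/d$. Extend the network $f$ of Lemma~\ref{lem:ip}(a) to depth $K$ by carrying $\sigma(f)$ and $\sigma(-f)$ on two neurons. This multiplies its norm product by a constant. Scale the output by $\ln H\le d$ and equalize the layers. The result has loss at most $1/H=\lambda$ and squared norm $O(d^{8/K})$. Therefore
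\begin{equation}\label{eq:thetaB}
 L_B(\theta_B)+\tfrac\lambda2\|\theta_B\|^2\lesssim\lambda d^{8/K}.
\end{equation}
So $L_B(\theta_B)\lesssim1/d$, and by AM--GM the norm product of $\theta_B$ is $O(d^4)$. Now \eqref{eq:rademacher} gives $\Ltest(\theta_B)\lesssim1/d$. The merged network agrees with $\theta_A$ on $\R^N$ and with $\theta_B$ on $\R^d$.

(ii) Suppose that $L_A(\theta)\le1/4$. By Lemma~\ref{lem:ip}(c), $\Gamma=\Lambda M$ satisfies $\Gamma^2\lesssim nd^8\le H/d^3$. Theorem~\ref{thm:collapse} and Lemma~\ref{lem:ip}(b) give
\[
 \E\,yf_\theta(x)\lesssim q\,\Gamma\,2^{-d/4}+q\,\Gamma^2/H\lesssim2^{-d/8}+d^{-2}.
\]
By Jensen's inequality, $\Ltest(\theta)\ge\ell(\E\,yf_\theta(x))\ge\ln2-C/d$.

(iii) Apply Lemma~\ref{lem:price} with $s=3$, $P=Cd^3$ and $\eta=\Lambda P/H\lesssim d^4/H$. It gives $L_A(\theta)+L_B(\theta)\le\min J\lesssim1/d$, and in particular $L_A(\theta)\le1/4$. So $\|\theta\|\lesssim\rho$ and $\|U\|^2\le\Delta(\theta)\lesssim\eta\rho^2$. On $\R^d$, the function $f_\theta$ is computed by the network $(U,W_2,\dots,W_K)$. Its norm product is $O(\sqrt\eta\,qH)=O(d^3\sqrt H)$, and \eqref{eq:rademacher} completes the proof.
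\end{proof}

\section{Proofs from Section~\ref{sec:flow}}
\label{proof:flow}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Since $\Gamma\ge1$ and $c$ is small, $H$ is large. Let $r$ be the gain of $\theta_A$. The minimum of \eqref{eq:scalar} is at most $(K+1)\lambda\rho^2\lesssim H^{-1/3}\ln H$. Hence $H\le r^K\lesssim H\ln H$. In particular,
\begin{equation}\label{eq:r}
 r^{K-1}\le H,\qquad \Gamma\le c\sqrt r .
\end{equation}
Put $\bar w=u_1-v_1$, whose nonzero entries are $\pm1/\sqrt{m_0}$, and put $\kappa=(128M)^{-3}$. Let $\bar U$ have rows $\bar w_j\varphi(g_j)g_j$ on the highway neurons and zero rows elsewhere.

By the law of large numbers and \eqref{eq:M}, with probability tending to one the following hold for all $i\le n$:
\begin{enumerate}
\item[(E1)] $\|Z\|^2\le3d$ and $\|\bar U\|\le2M$;
\item[(E2)] $\ip{u_1,\sigma(Zx_i)}$ and $\ip{v_1,\sigma(Zx_i)}$ are within $\tau/r^K$ of $\tau/\sqrt{2\pi}$;
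\item[(E3)] at most $2\kappa^{2/3}m_0$ indices $j$ have $|\ip{g_j,x_i}|\le\kappa^{2/3}$;
\item[(E4)] $y_i\ip{\bar w,G^0\bar Ux_i}\ge1$, where $G^0$ is the diagonal matrix indicating $Zx_i>0$.
\end{enumerate}
We work on this event.

\emph{Step 1: the highway persists.} The terms $\theta_A$, $\theta'$ and $Z$ occupy disjoint entries. At time $0$ the output on the facts is that of $\theta_A$. On $\R^d$ it is $f_{\theta'}(x)+r^{K-1}\ip{\bar w,\sigma(Zx)}$. By (E2), the second term is at most $1$ in absolute value at each $x_i$. Since $\theta_A$ minimizes $L_A+\frac\lambda2\|\theta\|^2$, with a minimum that is at most $\min J$,
\[
 J(\theta(0))-\min J\le eL_B(\theta')+\tfrac\lambda2\big(\|\theta'\|^2+\|Z\|^2\big)\lesssim\lambda R^2 .
\]
The same computation and $R\le r$ give $J(\theta(0))\lesssim\lambda\rho^2$. As $J$ does not increase, this bounds the training losses at all times. Let $T=r/\lambda\ge H^{1+1/K}$. By Cauchy--Schwarz,
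\begin{equation}\label{eq:length}
 \int_0^T\|\dot\theta\|\,dt\le\sqrt{CT\lambda R^2}=:\delta r,\qquad \delta\asymp R/\sqrt r .
\end{equation}
So up to time $T$, each of $W_2,\dots,W_K$ is within $O(\delta r)$ of its value in $\theta_A$.

\emph{Step 2: the first layer can fit $B$ through the highway.} Put $V(t)=e^{\lambda t}U(t)$, so that $\|V(0)\|\lesssim R$. Let
\[
 V^*=V(0)+\frac{\kappa\tau}{8M}\,\bar U,\qquad Q_0=\frac{r^{K-1}\kappa\tau}{16M}.
\]
Then $\|V^*-V(0)\|\le\kappa\tau/4$. We claim that if $t\le T$ and $\|V(t)-V(0)\|\le\kappa\tau$, then
\begin{equation}\label{eq:margin}
 y_i\ip{\xi,V^*}\ge Q_0\qquad\text{for the $U$-block $\xi$ of every element of }\partial_\theta f_{\theta(t)}(x_i).
\end{equation}
Every such $\xi$ is a convex combination of matrices $G_1\beta x_i\tp$ with $\beta=W_2\tp G_2\cdots G_{K-1}W_K\tp$. Here each $G_k$ is a diagonal $0/1$ matrix that equals $1$ at positive preactivations and $0$ at negative ones. It suffices to treat one such matrix. Note also that $\ip{\xi,U}=f_\theta(x_i)$.

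Let $h=\sigma(Vx_i)$, so that $\|h\|\lesssim R$. By (E2), $\ip{u_1,h}$ and $\ip{v_1,h}$ are at least $\tau/4$. Feed $h$ to the upper layers, which gives the same signs as feeding $\sigma(Ux_i)$. By Step~1, the preactivation in layer $k$, for $1<k<K$, is within $O(\delta r^{k-1}R)$ of
\[
 r^{k-1}\big(\ip{u_1,h}u_k+\ip{v_1,h}v_k\big)\ \ge\ r^{k-1}\tfrac\tau4(u_k+v_k).
\]
A gate can be $0$ only where the preactivation is nonpositive. Hence $\|(I-G_k)(u_k-v_k)\|\lesssim\delta R/\tau$. Backward induction from $W_K\tp=r(u_{K-1}-v_{K-1})+O(\delta r)$ now gives
\begin{equation}\label{eq:beta}
 \|\beta-r^{K-1}\bar w\|\lesssim r^{K-1}\delta R/\tau .
\end{equation}

Let $\mathcal I$ be the set of highway neurons on which $G_1$ and $G^0$ differ. For $j\in\mathcal I$ we have $|(V(0)x_i)_j|\le|((V-V(0))x_i)_j|$. So $V^*x_i$ restricted to $\mathcal I$ has norm at most $2\kappa\tau$. Also, at most $\kappa^{2/3}m_0$ indices in $\mathcal I$ can have $|\ip{g_j,x_i}|>\kappa^{2/3}$. With (E3), this gives $|\mathcal I|\le3\kappa^{2/3}m_0$. Therefore
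\[
 |\ip{\bar w,(G_1-G^0)V^*x_i}|\le\sqrt3\,\kappa^{1/3}\cdot2\kappa\tau\le\frac{\kappa\tau}{32M}.
\]
Combining this with (E2), (E4) and \eqref{eq:beta},
\[
 \frac{y_i\ip{\beta,G_1V^*x_i}}{r^{K-1}}\ \ge\ \frac{\kappa\tau}{8M}-\frac{\kappa\tau}{32M}-\frac{2\tau}{r^K}-\frac{C\delta R^2}{\tau}.
\]
By \eqref{eq:r}, each of the last two terms is at most $\kappa\tau/(64M)$. This proves \eqref{eq:margin}.

\emph{Step 3: weight decay erases the old solution.} Let $Q=3\ln H$ and define $t_1$ by $e^{-\lambda t_1}Q_0=Q$. By \eqref{eq:r}, $eQ\le Q_0\le H$. So $1/\lambda\le t_1\le H\ln H\le T$. Write $z_i=y_if_{\theta(t)}(x_i)$. Since $L_A$ does not depend on $U$,
\[
 \dot V=-\frac{e^{\lambda t}}n\sum_i\ell'(z_i)\,y_i\xi_i ,
\]
with $\xi_i$ as in \eqref{eq:margin}. As long as $\|V-V(0)\|\le\kappa\tau$, \eqref{eq:margin} and the convexity of $\ell$ give
\[
 \frac{d}{dt}\,\frac12\|V-V^*\|^2\le\frac{e^{2\lambda t}}n\sum_i|\ell'(z_i)|\big(z_i-e^{-\lambda t}Q_0\big)\le e^{2\lambda t}\big(\ell(e^{-\lambda t}Q_0)-L_B\big).
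\]
The integral of $e^{2\lambda t}\ell(e^{-\lambda t}Q_0)$ over $[0,t_1]$ is at most $e^{2\lambda t_1}e^{-Q}/(2\lambda)\le Q_0^2/(2H^2)\le\frac12(\kappa\tau/4)^2$. Hence
\[
 \frac12\|V(t)-V^*\|^2+\int_0^te^{2\lambda t'}L_B\,dt'\le(\kappa\tau/4)^2 .
\]
This implies $\|V(t)-V(0)\|\le(1+\sqrt2)\kappa\tau/4<\kappa\tau$. By continuity, the estimate holds on all of $[0,t_1]$. So there is $t_*\in[t_1-1/\lambda,\,t_1]$ at which $L_B\le\lambda e^{-2\lambda t_*}$. Also $\|U(t_*)\|\lesssim e^{-\lambda t_*}R$. With $\mathcal E=L_B+\frac\lambda2\|U\|^2$, we obtain
\[
 \mathcal E(t_*)\le\lambda\big(\Gamma'/r^{K-1}\big)^2,\qquad \Gamma'=CM^4R\,\tau^{-1}\ln H .
\]
Note that $\Gamma'\lesssim\Gamma$ and $\delta\Gamma'\lesssim\Gamma/\sqrt r$.

\emph{Step 4: the old solution does not return.} The subgradients of $f_\theta(x_i)$ with respect to $W_2,\dots,W_K$ have norm $O(r^{K-2}\|U\|)$. The chain rule and $|\ell'|\le\ell$ give
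\[
 \dot{\mathcal E}\le-\|\dot U\|^2+CL_B\,r^{K-2}\|U\|\,\|\dot\theta\|\le C\,\mathcal E\,r^{K-2}\|U\|\,\|\dot\theta\| .
\]
While $\mathcal E\le2\lambda(\Gamma'/r^{K-1})^2$, we have $\|U\|\le2\Gamma'/r^{K-1}$. By \eqref{eq:length}, $\ln\mathcal E$ can then grow by at most $C\delta\Gamma'$ before time $T$, which is less than $\ln2$ by \eqref{eq:r}. Hence $\|U(t)\|\le2\Gamma'/r^{K-1}$ on all of $[t_*,T]$.

Take $w=r^{K-1}\bar w$, so that $\|w\|\,\|U\|\lesssim\Gamma$. The upper layers of $\theta_A$ map $\sigma(Ux)$ to $\ip{w,\sigma(Ux)}$. By Step~1, the true output differs from this by $O(\delta r^{K-1}\|U\|)=O(\delta\Gamma')=O(\Gamma H^{-1/(2K)})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flow}]
The task has finitely many inputs. So for large $m_0$ we may require (E2) at all of them. Then $\Ltest(\theta(0))\le e\,\Ltest(\theta_B)\lesssim1/d$ by Theorem~\ref{thm:separation}(i).

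By \eqref{eq:thetaB} we may take $R^2=Cd^{8/3}$, and Lemma~\ref{lem:ip}(c) gives $M^4\lesssim d^{34}$. Thus $\Gamma\lesssim d^{41}$, while $H^{1/(2K)}=d^{42}$, and Theorem~\ref{thm:flow} applies. Together with Lemma~\ref{lem:ip}(b), it gives
\[
 \E\,yf_{\theta(t)}(x)\lesssim d^{41}2^{-d/4}+1/d
\]
on the stated interval. Jensen's inequality gives the lower bound on the test loss. The bound on the training losses at all times is in Step~1 above.
\end{proof}

\end{document}
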